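# Graph-Representability of Submodular Penalties Is Doubly Exponentially Hard at Order Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal problem of a submodular penalty reduces to parametric maxflow when the underlying set function is graph-representable. The sufficient conditions of Kawahara and Yamaguchi cover every submodular function of order at most three. For this class, representability can be tested in polynomial time, and $O(d^3)$ auxiliary nodes suffice for $d$ variables. We show that both the test and the network become doubly exponential at order four. Given the $O(d^4)$ coefficients of a nondecreasing submodular function of order four, deciding whether it is graph-representable is 2-EXPTIME-complete. We also construct representable functions of order four that require $2^{2^{d^{\Omega(1)}}}$ auxiliary nodes. Neither lower bound uses a complexity assumption.

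## 1 Introduction

Many penalties in structured sparse learning, including grouped and fused penalties, are convex relaxations of submodular functions [1, 2, 17]. Their usefulness on large problems depends on the cost of their proximal operators.

Kawahara and Yamaguchi [12] reduced this computation to parametric maxflow [7] for *graph-representable* functions, which arise from cut functions by minimizing over auxiliary nodes. They gave three sufficient conditions, each with a network construction. One of them, going back to [3], covers all submodular functions of order at most three, where the order is the degree of the function as a multilinear polynomial. Some submodular functions of order four are not representable, but on four *variables* the representable ones have a simple characterization and small networks [22]. One might therefore hope for a longer list of conditions that settles order four on any number of variables.

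In this paper, we show that no usable list of this kind exists. There are two contributions. (i) Graph-representability at order four is 2-EXPTIME-complete, even for inputs known to be submodular. In particular, it is provably outside NP, coNP and EXPTIME. (ii) Some representable functions of order four require doubly exponentially many auxiliary nodes. The published size lower bounds that we know of are singly exponential, even with no restriction on the order [11, 13, 15].

The main difficulty is that a function of order four has only $O(d^4)$ parameters. Its values cannot be prescribed independently, and counting parameters gives only polynomial bounds. We show that these few parameters can nevertheless force every representing network to contain a doubly exponentially long computation.

Section 2 fixes notation and Section 3 states the results. We construct the hard functions in Section 4 and analyze their networks in Section 5. Section 6 discusses related work and Section 7 concludes. The proofs are collected in Appendix A.

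## 2 Notations and Preliminaries

### 2.1 Submodular Functions

Let $|V|=d$. We identify $F\colon 2^V\to\mathbb R$ with its multilinear polynomial on $\{0,1\}^V$, and say that $F$ has *order $k$* if the degree is at most $k$. Write $x_I=\prod_{i\in I}x_i$ and $\bar x_I=\prod_{i\in I}(1-x_i)$. The function is *submodular* if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B$. It suffices to check this on the two-dimensional faces of the cube. The bracket $[\cdot]$ is the indicator of a statement.

A submodular $F$ with $F(\emptyset)=0$ defines a penalty in two settings. If $F$ is nondecreasing and positive on singletons, one takes its $\ell_p$-relaxation [17]. If $F\ge0$ and $F(V)=0$, one takes its Lovász extension [2].

### 2.2 Flow Terminology

Networks are directed, with positive capacities on their arcs. Flows are nonnegative functions on arcs. We identify a cut with its source side $C$ and write $\kappa(C)$ for its capacity. The minimum cuts between two node sets are closed under union and intersection. Every maximum flow saturates the arcs leaving a minimum cut and vanishes on those entering it.

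A function $F$ is *graph-representable*, or *representable*, if some network on $V\cup W\cup\{s,t\}$ satisfies
$$F(A)=\min_{Y\subseteq W}\kappa(\{s\}\cup A\cup Y)+\mathrm{const}\qquad(A\subseteq V).$$
The nodes of $W$ are *auxiliary*. Representable functions are submodular.

**Proposition 1** ([12, Theorem 3]). *The following functions are representable:*

1. *the truncations $\min\{\sum_i w_ix_i,\,y\}$ with $w_i,y\ge0$;*
2. *the submodular functions of order three;*
3. *the functions with no positive coefficient of degree two or more.*

Representability is preserved by nonnegative combinations, by adding affine functions, and by the change $x\mapsto\mathbf 1-x$. We also use the following *substitution rule*. If a representable function is nondecreasing in a variable $w$, then $w$ may be replaced by a disjunction of variables. If it is nonincreasing in $w$, then $w$ may be replaced by a conjunction. To see this, make $w$ auxiliary and enforce $w\ge x_i$, respectively $w\le x_i$, by arcs of large capacity.

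## 3 Graph-Representable Penalties of Order Four

At order three, representability is equivalent to submodularity. This is decidable in polynomial time, because the second differences are affine. The construction in [12] then uses $O(d^3)$ auxiliary nodes. Both facts fail at the next order. Recall that 2-EXPTIME is deterministic time $2^{2^{\mathrm{poly}(n)}}$.

**Theorem 2.** *For each fixed $k\ge4$, deciding whether a function of order $k$, given by its rational coefficients, is graph-representable is 2-EXPTIME-complete under polynomial-time many-one reductions. It remains so for submodular inputs in either setting of Section 2.1.*

**Theorem 3.** *There is $\varepsilon>0$ such that, for all large $d$, some representable function of order four on $d$ variables requires at least $2^{2^{d^\varepsilon}}$ auxiliary nodes. It can be chosen in either setting of Section 2.1, with $O(d)$-bit integer coefficients computable in polynomial time.*

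Every representable function has a network with at most $2^{2^d}$ nodes [5, 9], so only the innermost exponent in Theorem 3 can be improved.

**Corollary 4.** *(i) Any condition decidable in exponential time disagrees with representability on infinitely many submodular functions of order four.*

*(ii) Some representable functions of order four are not nonnegative combinations of the functions in Proposition 1 and the fans of [22].*

## 4 Construction of the Hard Penalties

We first express a computation as a distribution on labelings of an exponentially large digraph. We then describe its constraints by pairwise tests, and write all the tests into one polynomial.

### 4.1 Computations as Labelings

Fix a language $\mathcal L$ in 2-EXPTIME and an input of length $n$. A one-tape machine can be simulated on a cycle by a two-neighbor cellular automaton: one step pairs adjacent symbols, and the next applies the machine's rule while shifting the tape. We thus obtain $m=2^{\mathrm{poly}(n)}\ge2^n$, a fixed rule $\Phi$ over a finite alphabet, and a $2^m\times2^m$ array satisfying
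$$g(\tau+1,k)=\Phi\bigl(g(\tau,k),g(\tau,k+1)\bigr)\qquad(0\le\tau<2^m-1,\ k\in\mathbb Z_{2^m}).$$
Row $0$ is the initial configuration. The array contains a rejecting symbol exactly when the input is not in $\mathcal L$.

A *cell* is a position in $\mathbb Z_{2^m}^2$ together with a symbol. A triple of cells is *legal* if it has the form
$$X_1=(\tau,k,g_1),\qquad X_2=(\tau,k+1,g_2),\qquad X_3=(\tau+1,k,g_3),$$
where $g_1$ is not rejecting, $g_3=\Phi(g_1,g_2)$ if $\tau+1\ne0$, and $g_3=g(0,k)$ otherwise. We write cells in a polynomial-time computable binary code of length $O(m)$ and constant relative distance $\gamma>0$ [10]. The distance is needed only for Theorem 3.

The Cook–Levin construction gives a 3-CNF of size $\mathrm{poly}(m)$ whose variables include the bits of three words. An assignment to these bits extends to a solution exactly when the words encode a legal triple. Each clause is computable from its index in time $\mathrm{poly}(n)$ (see [19]). Replace each clause $l_1\vee l_2\vee l_3$ by the not-all-equal clauses $(l_1,l_2,\xi)$ and $(\neg\xi,l_3,0)$, where $\xi$ is a new variable.

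Define a digraph $D$ as follows.

- There is a triangle $o_0\to o_1\to o_2\to o_0$.
- Each variable $\xi$ has vertices $\xi_0,\dots,\xi_5$, with arcs $o_{j\bmod3}\to\xi_j$ and $\xi_{j+1}\to\xi_j$. We say that $\xi_j$ *carries* $\xi$ if $j$ is even and $\neg\xi$ if $j$ is odd. The vertex $o_j$ carries $0$.
- Each clause has one vertex. For $j=0,1,2$, it receives an arc from the vertex that carries its $j$th entry and has subscript congruent to $j$ modulo $3$.

In-degrees are at most three. Vertices have names of length $\mathrm{poly}(n)$, from which in-neighbors are computable in polynomial time.

A *labeling* is a map $h$ from the vertices to $\mathbb Z_3$ with $h(v)-h(u)\in\{0,1\}$ for every arc $u\to v$. It is *nontrivial* if $h(o_0)\ne h(o_1)$. All constant maps are labelings, which will be important later.

For $\rho\in\{1,2,3\}$ and $\sigma\in\{1,2\}$, let $E_{\rho\sigma}$ be the identity relation on vertices, with two exceptions. For $\rho=2,3$, the relation $E_{\rho2}$ consists of the pairs $(o_j,o_j)$ and the pairs $(\xi_0,\xi'_0)$, where $\xi$ is a bit of $X_\rho$ and $\xi'$ is the corresponding bit of $X_1$.

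A *system* $\mathcal H$ consists of a finite set $\Omega$, permutations $\pi_{\rho\sigma}$ of $\Omega$, and maps $h_\omega$ ($\omega\in\Omega$) from the vertices to $\mathbb Z_3$. We require only that, for each $v$, the value $h_\omega(v)$ is uniform when $\omega$ is uniform.

**Lemma 5.** *(i) For every nontrivial labeling $h$, the values $h(\xi_0)-h(o_0)$ encode a legal triple $(X_1(h),X_2(h),X_3(h))$.*

*(ii) If the input is in $\mathcal L$, there is a system of nontrivial labelings with $h_\omega(u)=h_{\pi_{\rho\sigma}(\omega)}(v)$ whenever $(u,v)\in E_{\rho\sigma}$.*

*(iii) Let $\mu$ be a distribution on labelings whose support contains a nontrivial one. Suppose that for each $\rho\in\{2,3\}$ there are random $h,h'$, both of law $\mu$, with $h(u)=h'(v)$ for all $(u,v)\in E_{\rho2}$. Then the input is in $\mathcal L$, and $X_1$ takes at least $2^{2m}$ values on the nontrivial labelings in the support.*

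### 4.2 Probes and Letters

A *source probe* is a triple $a=(\rho,u,c)$ and a *sink probe* is a triple $b=(\sigma,v,c')$. Here $\rho\in\{1,2,3\}$ and $\sigma\in\{1,2\}$ are *types*, $u,v$ are vertices of $D$, and $c,c'\in\mathbb Z_3$ are *colors*. The pair $(a,b)$ is *tested* in the following three disjoint cases.

- **(T1)** $(u,v)\in E_{\rho\sigma}$ and $c=c'$.
- **(T2)** $\rho=\sigma=1$, and one of the following holds: $u=v$ and $c\ne c'$; $u\to v$ and $c'=c+2$; or $v\to u$ and $c=c'+2$.
- **(T3)** $\rho=\sigma=1$, $\{u,v\}=\{o_0,o_1\}$ and $c=c'=0$.

For fixed types and colors, being tested is a disjunction of at most four equations. Each equates the name of one vertex with a string computed from the other. That string names the vertex itself, an in-neighbor, or its image under $E_{22}$, $E_{32}$ or $\{(o_0,o_1),(o_1,o_0)\}$. When undefined, it is a string naming no vertex.

Let $\Gamma$ be a circuit of fan-in two and size $\mathrm{poly}(n)$ that computes all these strings from a name. Include a *validity wire*, equal to $1$ exactly on names of vertices outside the triangle. A *slot* is a set of four wires, and $L$ is the number of slots. By padding $\Gamma$, we assume that $L$ exceeds a large absolute constant.

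A *letter* has a side (source or sink), a type and a color, and is of one of two kinds.

- An *ordinary letter* occupies one slot and assigns values to its wires. These must respect every gate lying within the slot and must not set the validity wire to $0$.
- A *special letter* occupies all slots and assigns the wire values of $\Gamma$ on one of $o_0,o_1,o_2$.

Let $\ell_p\in\{1,L\}$ be the number of slots occupied by the letter $p$. The ground set is $V=V^+\cup V^-$. The set $V^+$ consists of all source letters and three *roots* $r_1,r_2,r_3$. The set $V^-$ consists of all sink letters and two roots $r'_1,r'_2$. The type of a root is its subscript. Thus $L\le d=\mathrm{poly}(n)$.

Two distinct elements on the same side *clash* in these cases:

- they are letters that differ in type or color, disagree on a wire, or occupy a common slot;
- they are a root and a letter of different types;
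- they are $r_2$ and $r_3$.

A clash-free set of letters on one side that occupies every slot describes a correct evaluation of $\Gamma$ on a vertex. These sets correspond bijectively to probes, and we identify each probe with its set of letters.

A source letter and a sink letter are *separated* if they refute every equation attached to their types and colors. That is, for each equation they assign different values to some pair of corresponding bits. Then
$$(a,b)\text{ is tested}\iff\text{no letter of }a\text{ is separated from a letter of }b.\tag{1}$$
Indeed, if all the equations fail, choose one differing bit for each. On either side the chosen wires fit in one slot. The other direction is immediate.

### 4.3 The Polynomial

Put $y_i=x_i$ for $i\in V^+$ and $z_i=1-x_i$ for $i\in V^-$. An element is *active* if this variable is $1$. We write $F(P,P')$ for the value at the point whose active sets are $P\subseteq V^+$ and $P'\subseteq V^-$. The point is *clash-free* if both sets are.

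Below, $p$ ranges over source letters and $q$ over sink letters. Set $\delta=1/(L^4+L^2)$, $\psi(N)=N-\binom N2$, and
$$N=\sum_\rho y_{r_\rho},\qquad N'=\sum_\sigma z_{r'_\sigma},\qquad \alpha=\frac1L\sum_p\ell_py_p,\qquad\alpha'=\frac1L\sum_q\ell_qz_q,$$
$$\nu=\sum_{p,q\text{ separated}}\ell_p\ell_q\,y_pz_q,$$
$$B=\frac13\sum_{p,q\text{ of different colors}}\ell_p\ell_q\bigl(L^{-2}-\delta[p,q\text{ separated}]\bigr)y_pz_q+\frac\delta3\sum_{(\{p\},\{q\})\text{ in (T3)}}y_pz_q .$$
The main part of our function is
$$\begin{aligned}F_0={}&\psi(N)\psi(N')+\tbinom N2\tbinom{N'}2+\tfrac13(1-N)\bigl(\alpha\psi(N')-\delta\nu N'\bigr)\\&+\tfrac23(1-N')\bigl(\alpha'\psi(N)-\delta\nu N\bigr)+(1-N)(1-N')B .\end{aligned}$$

Call the monomial $x_I$ *free* if one of the following holds:

- **(a)** $I$ contains two clashing elements of $V^+$;
- **(b)** $I$ consists of letters, and each sink letter in $I$ is separated from some source letter in $I$;
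- **(c)** $I$ consists of sink letters.

Call $\bar x_I$ free under the same conditions with the two sides exchanged. Let $Q$ be minus the sum of all free $x_I$ and $\bar x_I$ with $|I|\le4$, and define
$$F=F_0+8^dQ .$$
This function has order four, and its coefficients are computable in time $\mathrm{poly}(n)$.

**Lemma 6.** *At a clash-free point with active source letters $S$ and active sink letters $S'$,*
$$F_0=\min\{N,N'\}+\tfrac13(\alpha-\delta\nu)[N=0<N']+\tfrac23(\alpha'-\delta\nu)[N'=0<N]+B\,[N=N'=0],\tag{2}$$
*and*
$$B=\tfrac13(\alpha\alpha'-\delta\nu)[S,S'\text{ have different colors}]+\tfrac\delta3[(S,S')\text{ is in (T3)}].$$
*On the clash-free points with $\nu=0$, the difference $F-F_0$ is a function of $S$ plus a function of $S'$.*

## 5 Networks for the Hard Penalties

### 5.1 From Labelings to Networks

For a system $\mathcal H$ and probes $a=(\rho,u,c)$ and $b=(\sigma,v,c')$, let
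$$\theta_{\mathcal H}(a,b)=\Pr_\omega\bigl(h_\omega(u)=c,\ h_{\pi_{\rho\sigma}(\omega)}(v)\ne c'\bigr).$$
Let $\theta^*(a,b)$ be $0$ in case (T1) and $1/3$ in cases (T2) and (T3).

**Lemma 7.** *For every system $\mathcal H$ there is a representable function $F_{\mathcal H}$ such that*
$$F_{\mathcal H}(a,b)=F(a,b)+\delta\bigl(\theta_{\mathcal H}(a,b)-\theta^*(a,b)\bigr)$$
*for all tested pairs $(a,b)$, and $F_{\mathcal H}=F$ at all other points.*

The natural network for $\mathcal H$ responds only to complete probes, so its function has high order. We give it weight $\delta$ and average it with networks for the constant labelings. The high-order terms then cancel on clash-free points, apart from the displayed discrepancy, and $Q$ absorbs the remaining terms.

**Corollary 8.** *The function $F$ is submodular for every input. It is representable if the input is in $\mathcal L$.*

### 5.2 From Networks to Labelings

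For the converse, we first remove the effect of $Q$. The next lemma holds for any representable function on $V^+\cup V^-$.

Let $\mathcal A$ and $\mathcal B$ be families of nonempty subsets of $V^+$ and $V^-$. Call $I\subseteq\mathcal A$ *additive* if it has one member, or has two disjoint members $a,a'$ with
$$F(a\cup a',\emptyset)+F(\emptyset,\emptyset)=F(a,\emptyset)+F(a',\emptyset).$$
Define additive subfamilies of $\mathcal B$ symmetrically.

**Lemma 9.** *Suppose that $F$ has a representing network with node set $U$. Then there is a network with at most $(1+|\mathcal A|+|\mathcal B|)|U|$ nodes, including a terminal for each member of $\mathcal A$ and $\mathcal B$, in which the maximum flow from $I$ to $J$ has value*
$$\Lambda(I,J)=F(\textstyle\bigcup I,\bigcup J)-F(\bigcup I,\emptyset)-F(\emptyset,\bigcup J)+F(\emptyset,\emptyset)$$
*for all additive $I\subseteq\mathcal A$ and $J\subseteq\mathcal B$.*

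We apply this to the roots and probes, and read labelings from random flow paths in the resulting network.

**Lemma 10.** *If the function $F$ of Section 4.3 has a representing network with node set $U$, then the input is in $\mathcal L$ and $|U|\ge2^{\Omega(m)-d-1}$.*

## 6 Related Work

The positive result at order three is due to Billionnet and Minoux [3]; see also Kolmogorov and Zabih [14]. Kawahara and Yamaguchi [12] applied it to proximal problems. Testing submodularity at order four is coNP-complete [6, 8]. That result gives no hardness for inputs known to be submodular, as all of ours are.

The closest work is that of Živný, Cohen and Jeavons [22]. They proved that a submodular function of four variables is representable exactly when it is a nonnegative combination of certain functions called fans, and that some are not. The introduction of their arXiv version describes this in terms of quartic polynomials, but its Theorem 3.8 concerns four variables. Our results show that neither the characterization nor its small networks extend to quartic polynomials in many variables.

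The doubly exponential upper bounds come from merging nodes that lie on the same side of all chosen minimum cuts. This idea, and the resulting linear program, appear in work on mimicking networks [9], valued constraints [5] and energy minimization [20]. Singly exponential lower bounds for undirected mimicking networks are given in [11, 13, 15]. Chen and Tan [4] give necessary conditions for undirected terminal cut functions. Willard [21] proved that relational expressibility is coNEXPTIME-complete when the constraint language is part of the input. Here the language is fixed and Boolean.

Several of our tools are borrowed. Succinct reductions are from [19]. Labelings are homomorphisms to the directed triangle with loops, whose precolored version is known to be hard (see [16]). The last step of Lemma 10 adapts the use of error-correcting codes against branching programs [18].

## 7 Conclusions

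We showed that order three is the exact limit of the bounded-order condition in [12]. At order four, recognizing graph-representable penalties is 2-EXPTIME-complete, and their smallest networks can be doubly exponentially large.

These bounds concern exact representation. They do not imply that the proximal problem itself is hard, since general submodular minimization still applies. It remains open whether $d^\varepsilon$ in Theorem 3 can be raised to $\Omega(d)$, and whether the results persist for polynomially bounded integer coefficients.

## Appendix A: Proofs

### Lemma 5

(i) The three increments around the triangle lie in $\{0,1\}$ and sum to $0$ modulo $3$. In a nontrivial labeling they are therefore all $1$. After a shift, assume $h(o_j)=j$.

The arc from the triangle to $\xi_j$ says that $b_j:=h(\xi_j)-j\in\{0,1\}$. The arc $\xi_{j+1}\to\xi_j$ says that $b_j-b_{j+1}-1\in\{0,1\}$ modulo $3$, that is, $b_j\ne b_{j+1}$. So $b_j$ is the value of the literal carried by $\xi_j$ when $\xi=b_0$.

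A clause with entry values $e_0,e_1,e_2$ has in-neighbors labeled $e_0,1+e_1,2+e_2$. Its vertex can be labeled exactly when these labels are not all distinct, which means that $e_0,e_1,e_2$ are not all equal. This proves (i), and also shows that every legal triple arises from a labeling with $h(o_j)=j$.

(ii) For each position $(\tau,k)$, choose such a labeling $h_{\tau,k}$ for the triple of the true array at that position. Take $\Omega=\mathbb Z_{2^m}^2\times\mathbb Z_3$ and $h_{\tau,k,c}=h_{\tau,k}+c$. Let $\pi_{22}$ increase $k$ by one and $\pi_{32}$ increase $\tau$ by one. Let the other permutations be the identity.

(iii) In each coupling, $h$ is nontrivial exactly when $h'$ is, and then $X_\rho(h)=X_1(h')$. Hence $X_1,X_2,X_3$ have the same nonempty range $\mathcal R$ on the nontrivial labelings in the support.

Every cell of $\mathcal R$ is the third member of a legal triple in $\mathcal R^3$. By induction on $\tau$, it carries the true symbol $g(\tau,k)$. Every cell of $\mathcal R$ is also the first member of such a triple. Thus its symbol is not rejecting, and the positions in $\mathcal R$ are closed under both shifts. All $2^{2m}$ positions therefore occur, and the array has no rejecting symbol. ∎

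### Lemma 6

At a clash-free point we have $N,N'\le2$. Hence $\psi(N)=[N>0]$, $\psi(N')=[N'>0]$, and the first two terms of $F_0$ sum to $\min\{N,N'\}$. If $S\ne\emptyset$, then $N\le1$ and all letters of $S$ have one color. The same holds for $S'$. Substitution gives both formulas.

Now let $\nu=0$. A free $x_I$ of kind (a) vanishes, and one of kind (c) depends only on $S'$. In kind (b), if all source letters of $I$ are active, then its sink letters are inactive and so have $x_q=1$. Thus $x_I$ depends only on $S$. The monomials $\bar x_I$ are symmetric. ∎

### Lemma 7

**Step 1: absorbing free monomials.** The functions $-x_I$ and $-\bar x_I$ are representable by Proposition 1, and so is $Q$. We claim that
$$x_I+d^3Q\text{ is representable for every free }x_I.\tag{3}$$
The same then holds for free $\bar x_I$ by symmetry.

For $k\ge2$, the function $w_1\cdots w_k-\sum_{i<j}w_iw_j$ depends only on $\sum_iw_i$. Its successive increments are $0,-1,\dots,-(k-2),-(k-2)$, so it is concave and nonincreasing. It is therefore a linear function plus a nonnegative combination of truncations. By the substitution rule,
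$$x_{I_1\cup\dots\cup I_k}-\sum_{i<j}x_{I_i\cup I_j}\tag{4}$$
is representable for any sets $I_1,\dots,I_k$.

Claim (3) is clear if $|I|\le4$. Otherwise we use (4) as follows.

- In kind (a), fix a clashing pair $K\subseteq I\cap V^+$ and use the sets $K\cup\{i\}$ for $i\in I\setminus K$.
- If $I$ consists of letters of one side, use its singletons.
- In the remaining case of kind (b), let $P$ be the source letters of $I$ and $J$ its sink letters. Use $P$ and the singletons of $J$. This leaves pairs in $J$ and sets $P\cup\{q\}$. For each such set of size above four, choose $p\in P$ separated from $q$, and add (4) for the pairs $\{p,i\}$ with $i\in(P\cup\{q\})\setminus\{p\}$.

In every case, $x_I$ minus a sum of at most $d^3$ free monomials of degree at most four is representable. Adding the remaining negated monomials of $d^3Q$ proves (3).

**Step 2: the network of a system.** Take disjoint arcs $e_{\rho\omega}$ and $e'_{\sigma\omega}$ of capacity $1/|\Omega|$, and a terminal for every root and every probe. Add arcs of large capacity as follows:

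- from $r_\rho$, and from each source probe $(\rho,u,c)$ with $h_\omega(u)=c$, to the tail of $e_{\rho\omega}$;
- from the head of $e_{\rho\omega}$ to the tail of $e'_{\sigma,\pi_{\rho\sigma}(\omega)}$;
- from the head of $e'_{\sigma\omega}$ to $r'_\sigma$, and to each sink probe $(\sigma,v,c)$ with $h_\omega(v)\ne c$.

Let $G_{\mathcal H}$ be the maximum flow value from the active source terminals to the active sink terminals. It lies in $[0,2]$ and is nondecreasing in activity. It is representable under our convention that a sink terminal is active when its variable is $0$, because source terminals have no entering arcs and sink terminals have no leaving arcs.

Suppose that $N,N'\le2$, and that the only probes that may be active are $a$ and $b$, with activities $\eta,\eta'\in\{0,1\}$. Suppose also that every active root on the side of an active probe has that probe's type. Since the two layers are joined by perfect matchings,
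$$G_{\mathcal H}=\min\{N,N'\}+\tfrac13\eta\,[N=0<N']+\tfrac23\eta'[N'=0<N]+\theta_{\mathcal H}(a,b)\,\eta\eta'[N=N'=0].\tag{5}$$

The *constant system* has $\Omega=\mathbb Z_3$, $h_\omega\equiv\omega$ and identity permutations. Its value $\theta$ is $\frac13[c\ne c']$. In its network, probes of equal side, type and color have the same neighbors. We keep one terminal for each such class and call the resulting function $G_0$.

**Step 3: averaging.** Number the slots $1,\dots,L$. At a clash-free point, let $\alpha_i$ indicate that an active source letter occupies slot $i$, and define $\alpha'_j$ likewise for sink letters. Let $\nu_{ij}$ indicate that both these letters exist and are separated. Put $\lambda=[\alpha=1]$ and $\lambda'=[\alpha'=1]$. Then $\sum_i\alpha_i=L\alpha$, $\sum_j\alpha'_j=L\alpha'$ and $\sum_{i,j}\nu_{ij}=\nu\le L^2$.

Consider the following weighted copies, where $1\le i,j\le L$ and $1\le l\le L^2$.

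| Copy | Weight | $\eta$ | $\eta'$ |
|---|---|---|---|
| $\mathsf A_{ij}$, $(i,j)\ne(L,L)$ | $L^2\delta$ | $[L\alpha\ge i]$ | $[L\alpha'\ge j]$ |
| $\mathsf B_{ij}$ | $\delta$ | $\alpha_i-\nu_{ij}(1-\lambda)$ | $\alpha'_j-\nu_{ij}(1-\lambda')$ |
| $\mathsf C_l$ | $\delta$ | $\lambda[\nu<l]$ | $\lambda'[\nu<l]$ |

The weights sum to $1$. The copy $\mathsf C_1$ uses $G_{\mathcal H}$, and all others use $G_0$. All copies share the roots.

We define the activity of each non-root source terminal, at *every* point of the cube, as a disjunction of free monomials of kind (b). The source letters and probes in the following list have the terminal's type and color.

- In $\mathsf A_{ij}$, use $x_I$ for all clash-free sets $I$ of source letters occupying at least $i$ slots.
- In $\mathsf B_{ij}$, use $x_a$ for all probes $a$. Also use $x_{\{p\}\cup J}$ for each $p$ occupying slot $i$, where $J$ is the set of sink letters that occupy slot $j$ and are separated from $p$.
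- In $\mathsf C_l$, use $x_{a\cup J}$, where $a$ is a probe and $J$ is a set of sink letters, each separated from some letter of $a$. We require that $\sum\ell_p\ell_q<l$, summed over the separated pairs with $p\in a$ and $q\notin J$. In $\mathsf C_1$, the probe $a$ is the terminal itself.

Define the sink activities symmetrically, with monomials $\bar x_I$. At a clash-free point, only the terminal matching the active letters can be active on each side, and its activity is the one in the table. So (5) applies to each copy.

At such a point, the weighted sum of $\eta$ is
$$L^2\delta(L^2\alpha-\lambda)+\delta\bigl(L^2\alpha-\nu(1-\lambda)\bigr)+\delta\lambda(L^2-\nu)=\alpha-\delta\nu .$$
Likewise, that of $\eta'$ is $\alpha'-\delta\nu$. In $\mathsf B_{ij}$ we have $\eta\eta'=\alpha_i\alpha'_j-\nu_{ij}(1-\lambda\lambda')$. The same calculation, with $\alpha\alpha'$ and $\lambda\lambda'$ in place of $\alpha$ and $\lambda$, shows that the weighted sum of $\eta\eta'$ is $\alpha\alpha'-\delta\nu$.

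Let $\bar G$ be the weighted sum of the copies. By (1), the copy $\mathsf C_1$ has $\eta\eta'=1$ exactly when the active letters form a tested pair. For tested pairs, $\theta^*=\frac13[c\ne c']+\frac13[\text{(T3)}]$. Comparing (5) with (2) therefore gives
$$\bar G(a,b)-F_0(a,b)=\delta\bigl(\theta_{\mathcal H}(a,b)-\theta^*(a,b)\bigr)$$
at tested pairs, and $\bar G=F_0$ at all other clash-free points.

**Step 4: representability.** Let $\Delta$ be $0$ at clash-free points and $F_0-\bar G$ elsewhere. The function $F_{\mathcal H}=\bar G+\Delta+8^dQ$ has the stated values. It remains to represent it.

In each copy, first replace every non-root source activity by a disjunction of new variables $w$, one for each of its monomials. Subtracting $2\sum w$ makes the function nonincreasing in these variables, so each can be replaced by its monomial. Treat the sink side symmetrically. A copy uses at most $2^d$ monomials on each side. Hence $\bar G$ minus a nonnegative combination of free monomials, of total weight at most $4\cdot2^d$, is representable.

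Next write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ equals $\Delta$ at points with an active clashing pair in $V^+$ and is $0$ elsewhere. By Möbius inversion, $\Delta_1$ is a combination of monomials $x_I$ of kind (a), with total absolute weight at most $4^d\max|\Delta|$. The function $\Delta_2$ vanishes unless $V^-$ has an active clashing pair, so the same holds for it with monomials $\bar x_I$.

We have $\max|\Delta|=O(d^2)$, because $\alpha,\alpha'\le d$ and $\delta\nu,|B|\le d^2$. By (3), adding $O(d^54^d)\,Q$ makes $\bar G+\Delta$ representable. This multiple is below $8^d$, since $d$ is large. ∎

### Corollary 8

If the input is in $\mathcal L$, the system of Lemma 5(ii) has $\theta_{\mathcal H}=\theta^*$ on all tested pairs. Hence $F=F_{\mathcal H}$.

For an arbitrary input, consider a two-dimensional face of the cube. It suffices to find a system with $F_{\mathcal H}=F$ on that face. The constant system works unless the face contains a point $(a,b)$ in (T3).

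Such a point has two active elements, so every point of the face has at most four. A probe outside the triangle has $L>4$ letters. Thus all tested pairs on the face concern only $o_0,o_1,o_2$. Take $\Omega=\mathbb Z_3$, identity permutations, $h_\omega(o_j)=\omega+j$, and $h_\omega=\omega$ elsewhere. This system has $\theta_{\mathcal H}=\theta^*$ on all those pairs. ∎

### Lemma 9

Subtract constants from $F$ and $\kappa$ so that $F(\emptyset,\emptyset)=0$ and $F(P,P')$ is the minimum of $\kappa(C)$ over the $s$–$t$ cuts with $C\cap V=P\cup(V^-\setminus P')$. For disjoint node sets, let $w(\cdot,\cdot)$ be the total capacity between them in both directions. We use two standard facts.

*Uncrossing.* Let $C,C'$ be minimizers for $A,A'\subseteq V$, and suppose $F(A)+F(A')=F(A\cap A')+F(A\cup A')$. This holds in particular if $A\subseteq A'$. Then $C\cap C'$ and $C\cup C'$ are minimizers for $A\cap A'$ and $A\cup A'$, and $w(C\setminus C',C'\setminus C)=0$. This follows from
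$$\kappa(C)+\kappa(C')=\kappa(C\cap C')+\kappa(C\cup C')+w(C\setminus C',C'\setminus C).$$

*Residual networks.* A nonnegative submodular function of order two that vanishes on the empty set and on its ground set is the cut function of a network on that ground set. Indeed, write it as an $s$–$t$ cut function plus a constant, and pass to the residual network of a maximum flow. No residual arc leaves $s$ or enters $t$.

Let $C_0\subseteq C_1$ be the smallest and largest minimizers for $(\emptyset,\emptyset)$, and put $Z=C_1\setminus C_0$. For $Y$ disjoint from $C_1$, $Z'\subseteq Z$ and $Y'\subseteq C_0$, counting arcs gives
$$\begin{aligned}\kappa\bigl((C_0\setminus Y')\cup Z'\cup Y\bigr)={}&\kappa(C_1\cup Y)+\kappa(C_0\cup Z')+\kappa(C_0\setminus Y')\\&+w(Y,Z\setminus Z')+w(Y,Y')+w(Z',Y').\end{aligned}\tag{6}$$

By uncrossing, choose for each $a\in\mathcal A$ a minimizer $C_1\cup Y_a$ for $(a,\emptyset)$, with $Y_a\cap C_1=\emptyset$. Choose for each $b\in\mathcal B$ a minimizer $C_0\setminus Y'_b$ for $(\emptyset,b)$, with $Y'_b\subseteq C_0$.

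Take disjoint copies of $Z$, of every $Y_a$ and of every $Y'_b$. Contract $a$ within its copy $Y_a$, and $b$ within its copy $Y'_b$, to form the terminals. By the second fact, these pieces carry networks whose cut functions are, respectively,
$$Z'\mapsto\kappa(C_0\cup Z'),\qquad Y\mapsto\kappa(C_1\cup Y)-F(a,\emptyset)[a\subseteq Y],$$
$$Y'_b\setminus Y'\mapsto\kappa(C_0\setminus Y')-F(\emptyset,b)[b\subseteq Y'].$$
Add arcs, with capacities given by $w$, from each $Y_a$ to $Z$, from each $Y_a$ to each $Y'_b$, and from $Z$ to each $Y'_b$. This is the required network.

Fix additive $I$ and $J$. No arc enters a piece $Y_a$ and none leaves a piece $Y'_b$, so the pieces indexed outside $I$ and $J$ do not affect the maximum flow.

If $I=\{a,a'\}$, uncrossing and the maximality of $C_1$ show that $Y_a$ and $Y_{a'}$ are disjoint and nonadjacent in the original network. Moreover, $C_1\cup Y_a\cup Y_{a'}$ is a minimizer for $(a\cup a',\emptyset)$. Thus $\kappa(C_1\cup Y)$ splits as a sum over the two pieces. The symmetric statements hold for $J$.

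By uncrossing again, some minimizer for $(\bigcup I,\bigcup J)$ lies between $C_0\setminus\bigcup_{b\in J}Y'_b$ and $C_1\cup\bigcup_{a\in I}Y_a$. The feasible cuts in this interval correspond to the $I$–$J$ cuts on the relevant pieces. By (6), the new capacity is the old value minus $F(\bigcup I,\emptyset)+F(\emptyset,\bigcup J)$. Taking minima proves the lemma. ∎

### Lemma 10

Apply Lemma 9 to the probes and the singletons of roots. By Lemma 6, the pairs $\{r_1,r_2\}$, $\{r_1,r_3\}$ and $\{r'_1,r'_2\}$ are additive, as is a root together with a probe of its side and type. Lemma 6 also gives $\Lambda=F_0$ whenever the resulting point has $\nu=0$.

Let $a$ be a source probe of type $\rho$ and $b$ a sink probe of type $\sigma$. For all $i\in\{1,2,3\}$ and $j\in\{1,2\}$ we obtain
$$\Lambda(r_i,r'_j)=\Lambda(\{r_\rho,a\},\{r'_1,r'_2\})=\Lambda(\{r_1,r_i\},\{r'_\sigma,b\})=1,$$
$$\Lambda(a,r'_j)=\tfrac13,\qquad\Lambda(r_i,b)=\tfrac23 .$$
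If $(a,b)$ is tested, then $\Lambda(\{r_\rho,a\},\{r'_\sigma,b\})=1$, and $\Lambda(a,b)$ equals $0$, $1/3$ or $\delta/3$ in cases (T1), (T2) or (T3), respectively. From now on we work in this new network.

**Step 1: nested cuts.** Let $K_a$ be the smallest cut of capacity $1$ separating $\{r_\rho,a\}$ from $\{r'_1,r'_2\}$. Let $K'_b$ be the largest cut of capacity $1$ separating $\{r_1,r_2,r_3\}$ from $\{r'_\sigma,b\}$. The latter exists because the minimum cuts from $\{r_1,r_2\}$ and from $\{r_1,r_3\}$ to $\{r'_\sigma,b\}$ are minimum $r_1$–$r'_\sigma$ cuts, and so is their union.

For a tested pair, take a cut $K$ of capacity $1$ separating $\{r_\rho,a\}$ from $\{r'_\sigma,b\}$. All of $K_a,K,K'_b$ are minimum $r_\rho$–$r'_\sigma$ cuts. Hence $K_a\cap K$ and $K\cup K'_b$ have capacity $1$, and extremality gives $K_a\subseteq K\subseteq K'_b$. Thus
$$K_a\subseteq K'_b\qquad\text{for every tested pair }(a,b).\tag{7}$$

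**Step 2: random paths.** Let $f_{\rho\sigma}$ be the unique maximum $r_\rho$–$r'_\sigma$ flow of least Euclidean norm. It is acyclic and has value $1$. Generate a path $\Pi_{\rho\sigma}$ from $r_\rho$ by choosing each next arc with probability proportional to its flow. The path contains an arc $e$ with probability $f_{\rho\sigma}(e)$, and it leaves each minimum $r_\rho$–$r'_\sigma$ cut exactly once. By flow conservation, the same rule applied backwards from $r'_\sigma$ generates the same law.

The union of the $K_a$ of type $\rho$ is a minimum cut for both $f_{\rho1}$ and $f_{\rho2}$. These flows agree on its boundary, so their parts inside it can be exchanged. Minimality and uniqueness force these parts to be equal. Hence the law of $\Pi_{\rho\sigma}$, up to and including its exit from this union, does not depend on $\sigma$. Symmetrically, its law from the arc leaving the intersection of the $K'_b$ of type $\sigma$ onwards does not depend on $\rho$.

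Define two random $0$–$1$ vectors from $\Pi_{\rho\sigma}$.

- For $a=(\rho,u,c)$, put $\chi(u,c)=1$ exactly when the tail of the path's arc leaving $K_a$ is reachable from $a$.
- For $b=(\sigma,v,c)$, put $\chi'(v,c)=0$ exactly when $b$ is reachable from the head of the path's arc leaving $K'_b$.

The law $\mu_\rho$ of $\chi$ depends only on $\rho$, and the law $\mu'_\sigma$ of $\chi'$ depends only on $\sigma$.

**Step 3: the tests.** The arcs leaving $K_a$ whose tails are reachable from $a$ separate $a$ from $r'_\sigma$. They are saturated by $f_{\rho\sigma}$, so $\Pr(\chi(u,c)=1)\ge1/3$. Similarly, $\Pr(\chi'(v,c)=1)\le1/3$.

In case (T1), $b$ is not reachable from $a$, so (7) gives $\chi(u,c)\le\chi'(v,c)$. The two variables are therefore equal almost surely, with mean $1/3$. Since $E_{11},E_{21},E_{31},E_{12}$ are the identity, all five laws $\mu_\rho,\mu'_\sigma$ equal one law $\mu$.

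Now consider $\Pi_{11}$, on which $\chi=\chi'$. For a vertex–color pair $i$, let $a_i$ and $b_i$ be its probes of type $1$. Suppose $(a_i,b_j)$ is in (T2) or (T3). Then $(a_j,b_i)$, $(a_i,b_i)$ and $(a_j,b_j)$ are also tested. By (7),
$$K:=K_{a_i}\cup K_{a_j}\subseteq K'_{b_i}\cap K'_{b_j}.$$
This $K$ is a minimum $r_1$–$r'_1$ cut that separates $a_i$ from $b_j$. Its leaving arcs that lie on a walk from $a_i$ to $b_j$ have total capacity at least $\Lambda(a_i,b_j)$.

Suppose $\Pi_{11}$ uses such an arc. Then $\chi'(i)=1$, since otherwise $a_i$ would reach $b_i$. Also $\chi(j)=0$, since otherwise $a_j$ would reach $b_j$. Therefore
$$\Pr\bigl(\chi(i)=1,\ \chi(j)=0\bigr)\ge\Lambda(a_i,b_j).$$

In case (T2) the right side is $1/3$, so $\chi(i)=\chi(j)=1$ has probability zero. All means are $1/3$, so almost surely each vertex $v$ has exactly one color $h(v)$ with $\chi(v,h(v))=1$, and $h$ is a labeling. By (T3), it is nontrivial with probability at least $\delta/3$.

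The paths $\Pi_{22}$ and $\Pi_{32}$ supply the couplings required in Lemma 5(iii). Hence the input is in $\mathcal L$, and $X_1(h)$ takes at least $2^{2m}$ values.

**Step 4: size.** Every $r_1$–$r'_1$ path in the support of $f_{11}$ has positive probability, and so defines a labeling. Say that an arc *reads* the probe $a_i$ if it leaves $K_{a_i}$. Each such path reads each $a_i$ exactly once, and the arc that reads it determines $\chi(i)$.

Let $n_0$ be the length of the code for cells. Call the $3n_0$ probes $(1,\xi_0,c)$, where $\xi$ is a bit of $X_1$, *relevant*. On a path with a nontrivial labeling, mark arcs in two rounds.

1. Scan the path. Mark an arc whenever the number of relevant probes read since the previous mark, this arc included, is at least $\gamma n_0$.
2. Mark the arcs that read the nine probes $(1,o_j,c)$.

There are at most $3/\gamma+9$ marks, and each unmarked stretch reads fewer than $\gamma n_0$ relevant probes.

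Suppose two paths have the same sequence of marked arcs. Change the first into the second, one stretch at a time. Each intermediate path lies in the acyclic support of $f_{11}$ and has the same labels on the triangle. Its labeling is thus nontrivial, and its $X_1$ is a codeword by Lemma 5(i). Corresponding stretches read the same probes, because every path reads each probe once. Each change therefore alters fewer than $\gamma n_0$ bits of the codeword, and hence none.

So the marked arcs determine $X_1$. If the new network has $M$ arcs, then $(M+1)^{3/\gamma+9}\ge2^{2m}$. It has at most $2^{d+1}|U|$ nodes, so $M\le(2^{d+1}|U|)^2$ and the bound follows. ∎

### Theorem 2

By Corollary 8 and Lemma 10, the map from the input to $F$ is a polynomial-time reduction from $\mathcal L$, and $F$ is always submodular.

Adding an affine function changes neither representability nor the least number of auxiliary nodes. Subtract $F(\emptyset)$. For the first setting of Section 2.1, add a multiple of $\sum_ix_i$ exceeding the sum of the absolute values of the coefficients. For the second, number $V$ and subtract $\sum_i\beta_ix_i$, where $\beta_i=F(\{1,\dots,i\})-F(\{1,\dots,i-1\})$. By submodularity, the result is nonnegative and vanishes on $V$.

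For membership, choose a minimum cut for each $A\subseteq V$ in a representing network, and merge nodes that lie on the same side of all these cuts. This preserves the function. We may thus take as nodes all maps $u\colon2^V\to\{0,1\}$, with $C_A=\{u:u(A)=1\}$ as the chosen cut for $A$.

The function is representable exactly when there are capacities, a constant $c_0$, and, for each $A$, a flow from $\{s\}\cup A$ to $\{t\}\cup(V\setminus A)$ whose value equals both $\kappa(C_A)$ and $F(A)-c_0$. This is a linear program with $2^{O(2^d)}$ variables and constraints. ∎

### Theorem 3

Use a machine that accepts every input. The resulting $F$ is representable, with $d=\mathrm{poly}(n)$ and $m\ge2^n$. By Lemma 10, it needs $2^{\Omega(2^n)}$ auxiliary nodes. Multiplication by $3/\delta$ gives integer coefficients with $O(d)$ bits. Add dummy variables to reach every large $d$, and normalize as in the preceding proof. ∎

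### Corollary 4

(i) Otherwise, correcting finitely many answers and applying Theorem 2 would give 2-EXPTIME $=$ EXPTIME. This contradicts the time hierarchy theorem.

(ii) By Carathéodory's theorem, such a combination needs at most $2^d$ terms. Each term has a network with $2^{O(d)}$ nodes, by [12] and [22, Theorem 3.1]. The combination therefore has a network with $2^{O(d)}$ nodes, which Theorem 3 rules out. ∎
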